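# A sharp coupling threshold for global convergence of sensitivity-based coordination in distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity-based coordination algorithm of Scheu and Marquardt is analyzed for problems with coupled linear inequality constraints. Their convergence condition has to be checked for every active set. We replace it by one linear matrix inequality, which bounds the strength of the constraint coupling by a number $\gamma$. Let $\gamma<\sqrt3-1$, and let the cost functions have Lipschitz gradients and a sum that is bounded below on a nonempty feasible set. Then explicit proximal weights drive the optimality residual of the unmodified algorithm to zero from every starting point, however strongly the costs are coupled. Convergence is linear if the total cost is strongly convex. The constant is optimal: for every $\gamma\in(\sqrt3-1,1)$ there are strictly convex quadratic programs for which no choice of weights gives global exponential convergence for all linear cost terms. For quadratic programs with prescribed weights, a second test without active sets is provided.

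*Keywords:* Distributed model predictive control; Distributed optimization; Coupled constraints; Global convergence

## 1. Introduction

The units of a large plant interact through their dynamics and through shared limits. Distributed model predictive control (DMPC) assigns one controller to each unit and recovers plant-wide optimality by iteration. The optimization problem changes with the plant state, and its active constraints are not known at design time. A useful convergence guarantee therefore has to cover all problem data and all changes of the active set.

Scheu and Marquardt [1] introduce a sensitivity-driven scheme (S-DMPC). Each controller keeps its own cost and constraints and represents the other controllers by a linear term. Their main result, [1, Theorem 5], asserts convergence for strictly convex quadratic programs (QP) if an iteration matrix has norm less than one for every active set. This can mean exponentially many checks, and it does not tell whether suitable proximal weights exist. They name the tuning of these weights in the presence of inequality constraints as an open problem.

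Several related results are available. Conejo et al. [2] analyze a similar decomposition of the optimality conditions locally. Deori et al. [3] prove global convergence of a regularized Jacobi iteration for convex problems with separable constraints. Schneider and co-workers [4,5] carry the sensitivity-based scheme over to moving horizon estimation, where coupled constraints are treated by an active-set strategy. Pierer von Esch et al. [6] extend the algorithm to nonconvex programs and prove local convergence under a generalized diagonal dominance condition. In [7] they remove this condition by changing the update, again with a local guarantee. They also show there that regularization cannot rescue the original update in an example with coupling strength at least one. A recent survey is [8]. We are not aware of a global result for the original algorithm with coupled inequality constraints that avoids the enumeration of active sets. Other methods, such as ADMM [9], need no coupling bound in the convex case, but they use different subproblems and updates.

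In this paper, we determine how much constraint coupling the original algorithm can be guaranteed to tolerate. Below the threshold $\sqrt3-1$, we give weights that ensure global convergence for linear constraints and smooth costs that are bounded below on the feasible set. The costs need not be quadratic or convex, and no rank condition is needed. Above the threshold, we construct QPs that defeat all weights. In contrast, the test of [1], read in the spectral norm, can fail for all weights at arbitrarily weak constraint coupling.

The proofs use the multiplier technique of O'Shea [10], Zames and Falb [11], and Willems and Brockett [12], which Lessard et al. [13] apply to optimization algorithms. Our choice of a cycle of period three was guided by the phase limitations of such multipliers [14] and their connection with periodic orbits [15].

Section 2 states the problem. Section 3 recalls the algorithm and presents the results. Section 4 derives a tuning procedure for S-DMPC, Section 5 gives an example, and Section 6 concludes. The proofs are collected in the appendices.

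## 2. Optimal control problem formulation

Consider $N$ coupled linear subsystems with linear state and input constraints on a finite horizon. Parameterizing the inputs of subsystem $i$ by a vector $p_i$ and eliminating the states [1, Section 3] leads to

$$\min_p\ \Phi(p)=\sum_{i=1}^N\Phi_i(p)\quad\text{s.t.}\quad c_i(p)=\sum_{j=1}^N C_{ij}p_j+E_i\ge0,\quad i=1,\dots,N. \tag{1}$$

The constraints $c_i$ are assigned to controller $i$. We stack them as $c(p)=Cp+E$ and split

$$C=C_d+C_o,\qquad C_d=\operatorname{diag}(C_{11},\dots,C_{NN}).$$

A quadratic performance index results in a QP with

$$\Phi_i(p)=\tfrac12p^TA^ip+p^TB^i,\qquad H=\sum_iA^i,\qquad B=\sum_iB^i. \tag{2}$$

The plant state enters only through $B^i$ and $E$. The setting of [1] is the following.

**Assumption 1.** The costs have the form (2) with $A^i\succ0$, and every $C_{ii}$ has full row rank.

Our main theorem does not need this assumption. Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm of a matrix or the $\ell^2$ norm of a sequence.

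## 3. Distributed optimization strategy

### 3.1. Sensitivity-based coordination

Let $\Omega=\operatorname{diag}(\Omega^1,\dots,\Omega^N)\succeq0$ collect the proximal weights. We write $\nabla_i$ for the gradient with respect to $p_i$, and $p_{-i}$ for the remaining parameters.

**Algorithm 2** (Scheu and Marquardt [1]).

1. Choose $p^0$ and $\lambda^0$, and set $k:=1$.
2. In parallel, each controller computes the minimizer $p_i^k$ and a multiplier $\lambda_i^k$ of
$$\begin{aligned}\min_{p_i}\ &\Phi_i(p_i,p_{-i}^{k-1})+\sum_{j\ne i}\big(\nabla_i\Phi_j(p^{k-1})-C_{ji}^T\lambda_j^{k-1}\big)^T(p_i-p_i^{k-1})\\&+\tfrac12(p_i-p_i^{k-1})^T\Omega^i(p_i-p_i^{k-1})\\ \text{s.t. }&c_i(p_i,p_{-i}^{k-1})\ge0.\end{aligned}\tag{3}$$
3. Exchange the results, set $k:=k+1$, and return to step 2.

The stacked optimality conditions of (3) are

$$C_d^T\lambda^k+C_o^T\lambda^{k-1}=\Omega(p^k-p^{k-1})+g^k, \tag{4a}$$
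$$0\le\lambda^k\ \perp\ C_dp^k+C_op^{k-1}+E\ge0, \tag{4b}$$

with $g_i^k=\nabla_i\Phi_i(p_i^k,p_{-i}^{k-1})+\sum_{j\ne i}\nabla_i\Phi_j(p^{k-1})$.

For a QP, put $M=\operatorname{diag}(A^1_{11},\dots,A^N_{NN})+\Omega$. The right-hand side of (4a) is then $M(p^k-p^{k-1})+Hp^{k-1}+B$. The test of [1, Theorem 5] reads

$$\|G_{\mathcal A}\|<1\ \text{ for all active sets }\mathcal A,\qquad G_{\mathcal A}=I-\begin{bmatrix}M&-C_d^T\\-C_d&0\end{bmatrix}_{\mathcal A}^{-1}\begin{bmatrix}H&-C^T\\-C&0\end{bmatrix}_{\mathcal A}, \tag{5}$$

where the subscript retains only the constraints in $\mathcal A$.

We call the algorithm *globally exponentially convergent* if the distance of $(p^k,\lambda^k)$ from the solution is at most $cq^k$ times the initial distance, with $c$ and $q<1$ independent of the starting point.

### 3.2. Convergence analysis

The coupling of the constraints is measured as follows.

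**Assumption 3.** For some $\gamma\ge0$ and some $W=\operatorname{diag}(W_1,\dots,W_N)\succ0$,

$$C_oW^{-1}C_o^T\preceq\gamma^2\,C_dW^{-1}C_d^T. \tag{6}$$

Thus the influence of the neighbors on any combination of constraints is at most $\gamma$ times that of the owners. Separable constraints have $\gamma=0$. Repeating a row of $C$ with either sign preserves (6), so two-sided bounds and equalities are covered.

Algorithm 2 is invariant under the change of variables $p\mapsto W^{1/2}p$, which turns $W$ into $I$ and $\Omega=\omega W$ into $\omega I$. The next assumption and the conclusions of the theorem are expressed in these scaled variables.

**Assumption 4.** The functions $\Phi_i$ are continuously differentiable. For some $L>0$, the gradient $\nabla\Phi$ and all maps $p_i\mapsto\nabla_i\Phi_i(p_i,p_{-i})$ are $L$-Lipschitz. Problem (1) is feasible, and its infimum $\Phi^*$ is finite.

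**Theorem 5.** *Let Assumptions 3 and 4 hold with $\gamma<\gamma_*:=\sqrt3-1$. Put $\eta=\gamma_*-\gamma$ and choose*

$$\Omega=\omega W,\qquad\omega\ge\frac{400\,L}{(1-\gamma)^2\,\eta}. \tag{7}$$

*Then every local problem (3) has a unique minimizer and admits multipliers. For every starting point, feasible or not, and every choice of these multipliers, the following holds.*

*(a) There are feasible points $\hat p^k$ with $c(\hat p^k)^T\lambda^k=0$ and*

$$\sum_{k\ge1}\Big(|p^k-\hat p^k|^2+|\nabla\Phi(\hat p^k)-C^T\lambda^k|^2\Big)<\infty. \tag{8}$$

*Every accumulation point of $(p^k)$ is a Karush–Kuhn–Tucker (KKT) point of (1).*

*(b) Suppose that $\Phi$ is $\sigma$-strongly convex, and let $(p^*,\lambda^*)$ be a KKT pair. Then $z_k=|p^k-p^*|+|C_d^T(\lambda^k-\lambda^*)|$ satisfies*

$$z_k\le c\,q^kz_0,\qquad q=1-c_0\frac{\eta\sigma}{\omega}, \tag{9}$$

*where $c_0>0$ is an absolute constant and $c$ depends only on $L,\sigma,\omega,\gamma$.*

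The proof is given in Appendix A. Under Assumption 1, $C_d^T$ is injective, so (9) is global exponential convergence. The coupling of the costs affects the size of the weights, but not their existence.

### 3.3. Sharpness of the threshold

Let $N$ be even, and group $N$ scalar subsystems into pairs $\{i,i'\}$. For $\gamma\in(0,1)$, consider

$$\Phi_i(p)=\frac1N\Big(\tfrac12p^THp+B^Tp\Big),\qquad H=I+\mathbf 1\mathbf 1^T,\qquad c_i(p)=p_i+\gamma p_{i'}\ge0, \tag{10}$$

where $\mathbf 1$ is the vector of ones. These QPs satisfy Assumptions 1 and 4, and they satisfy Assumption 3 with $W=I$ and the given $\gamma$.

**Theorem 6.** *The following holds for the family (10).*

*(a) If $N\ge16/\gamma^2$, then test (5) fails for every $\Omega\succeq0$.*

*(b) Let $\gamma\in(\gamma_*,1)$, and let $N$ be sufficiently large. For every $\Omega\succeq0$ there is a vector $B$ for which either the solution is not locally exponentially stable under Algorithm 2, or the algorithm has an orbit of period three.*

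The proof is given in Appendix B. Call a QP *tunable* if some $\Omega$ gives global exponential convergence for all $B$ and $E$. Theorems 5 and 6(b) show that

$$\sup\{\gamma:\ \text{every QP satisfying Assumptions 1 and 3 with this }\gamma\text{ is tunable}\}=\sqrt3-1.$$

By Theorem 6(a), the corresponding supremum is zero if tunability has to be certified by (5).

### 3.4. Prescribed weights

The threshold $\gamma_*$ refers to the worst case over all costs. Particular costs allow stronger constraint coupling and smaller weights. The next result tests a given $\Omega$ by three matrix inequalities.

**Theorem 7.** *Let Assumption 1 hold, let $H\prec2M$, and put $Z=C-C_dM^{-1}H$. Suppose that*

$$ZP^{-1}MP^{-1}Z^T\prec C_dM^{-1}C_d^T\qquad\text{for }P=H\text{ and for }P=2M-H. \tag{11}$$

*Then, for all $B$ and $E$, the QP is feasible and Algorithm 2 is globally exponentially convergent.*

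The proof is given in Appendix C. If $H$ is block diagonal and $M=H$, then (11) is Assumption 3 with $W=M$ and any $\gamma<1$. We do not claim that every pair of a QP and weights passing (5) is covered by Theorem 5 or Theorem 7.

## 4. Tuning of sensitivity-driven distributed model predictive control

In linear S-DMPC, $H$ and $C$ are the same on every horizon. The weights can therefore be computed once.

**Algorithm 8.**

1. Choose $\gamma<\sqrt3-1$.
2. Find a block-diagonal $V\succ0$ with $C_oVC_o^T\preceq\gamma^2C_dVC_d^T$. This is one linear matrix inequality.
3. If it is feasible, set $W=V^{-1}$, and let $\sigma$ and $L$ be the smallest and largest eigenvalues of $VH$.
4. Choose $\Omega$ by (7) with equality.

If $A^i\succeq0$ and $H\succ0$, this $L$ is admissible in Assumption 4, because $A^i_{ii}\preceq H_{ii}$. By (9), a reduction of the error by a factor $\tau\in(0,1)$ takes

$$O\Big(\frac{L}{\sigma\eta^2}\log\frac c\tau\Big)$$

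iterations. The bound is uniform over all plant states for which the QP is feasible. It depends on the numbers of subsystems and constraints only through $L$, $\sigma$ and $\gamma$.

There is also a simple sufficient condition for step 2. Suppose that all $C_{ii}$ have full row rank. Let $\Gamma_{ij}=\|C_{ii}^+C_{ij}\|$ for $i\neq j$ and $\Gamma_{ii}=0$, where $^+$ denotes the pseudoinverse. Then step 2 is feasible for every $\gamma$ above the spectral radius of $\Gamma$.

To see this, increase $\Gamma$ slightly to a positive matrix, with left and right Perron vectors $l$ and $r$. The scaling $D=\operatorname{diag}(\sqrt{l_i/r_i})$ makes $\|D\Gamma D^{-1}\|$ equal to the spectral radius. Hence $W_i=D_{ii}^2I$ gives $\|W^{1/2}C_d^+C_oW^{-1/2}\|\le\gamma$, which implies (6). In particular, acyclic constraint couplings of any strength are covered.

## 5. Case study: two subsystems

Consider two scalar subsystems with $A^1=A^2=I/2$, so that $H=I$, and with the constraints

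$$p_1+0.8p_2\ge0,\qquad p_2+0.8p_1\ge0.$$

Equal weights give $M=mI$.

Test (5) fails for every $m$. With both constraints active, $G_{\mathcal A}$ is orthogonally similar to a direct sum of two $2\times2$ blocks. One block has a column whose entries have moduli $0.8$ and $0.8m+|m-1|\ge0.8$.

Condition (11) reduces to $0.8+2|1-1/m|<1$. Theorem 7 thus gives global exponential convergence for $10/11<m<10/9$.

Now increase the weight to $m=5$. The eigenvalues of $G_{\mathcal A}$ are $0.8$ with no active constraint, $0.8$ and $\pm0.8\,\mathrm i$ with one, and $\pm0.8$ with two. Every $G_{\mathcal A}$ is therefore Schur stable. Nevertheless, for $B=1585\cdot\mathbf 1$, substitution in (4) confirms the following periodic orbit.

| $k \bmod 3$ | $p_1^k=p_2^k$ | $\lambda_1^k=\lambda_2^k$ | slack in (4b) |
|---|---|---|---|
| 1 | $116$ | $2745$ | $0$ |
| 2 | $215$ | $0$ | $307.8$ |
| 0 | $-145$ | $0$ | $27$ |

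Hence the norm in (5) cannot be replaced by the spectral radius. Moreover, above $\gamma_*$, larger proximal weights can destroy global convergence while preserving local convergence.

## 6. Conclusions

For linear constraints and smooth costs bounded below on the feasible set, one linear matrix inequality certifies that sensitivity-based coordination can be tuned for global convergence. The admissible coupling $\gamma<\sqrt3-1$ cannot be enlarged beyond $\sqrt3-1$, even for strictly convex QPs.

The case $\gamma=\sqrt3-1$ is not decided here. The factor $400$ in (7) has not been optimized, and smaller weights may often suffice. Nonlinear constraints and closed-loop stability with a fixed number of iterations are not addressed.

## Appendix A. Proof of Theorem 5

We work in the scaled variables, so that $W=I$. A square-summable sequence $(a^k)$ is identified with $\sum_ka^kw^k$ on the unit circle. Multiplication by $w$ is then the unit delay.

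### A.1. Reformulation

By (6), the range of $C_o$ lies in that of $C_d$. As in Douglas' factorization lemma [16], $K=C_d^+C_o$ satisfies

$$C_o=C_dK,\qquad KK^T\preceq\gamma^2C_d^+C_d\preceq\gamma^2I.$$

Put $J=I+K$ and $\kappa=1/(1-\gamma)$. Then $\|J^{-1}\|\le\kappa$ and $\|J\|\le1+\gamma\le\sqrt3$.

Let $Y=\{y:C_dy+E\ge0\}$. A point $p$ is feasible for (1) exactly if $Jp\in Y$, so $Y$ is nonempty. The local constraints say that $p^k+Kp^{k-1}\in Y$, and they can always be met. They are linear, and the local costs are strongly convex because $\omega>L$. Thus minimizers and multipliers exist, and the minimizers are unique.

For $k\geq1$, define

$$\delta^k=p^k-p^{k-1},\qquad y^k=p^k+Kp^{k-1},\qquad\nu^k=C_d^T\lambda^k,$$

and set $\nu^0=C_d^T\lambda^0$. Conditions (4) give

$$\nu^k+K^T\nu^{k-1}=\omega\delta^k+g^k,\qquad|g^k-\nabla\Phi(p^{k-1})|\le L|\delta^k|, \tag{A.1}$$
$$y^k\in Y,\qquad(\nu^k)^T(y-y^k)\ge0\quad\forall y\in Y. \tag{A.2}$$

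Introduce

$$\hat p^k=J^{-1}y^k,\qquad\Psi_k=\Phi(\hat p^k),\qquad r^k=\nu^k-J^{-T}\nabla\Phi(\hat p^k),\qquad b_k=|r^k|+\omega|\delta^k|.$$

The point $\hat p^k$ is feasible, so $\Psi_k\ge\Phi^*$. It also satisfies

$$\hat p^k=p^{k-1}+J^{-1}\delta^k=p^k-J^{-1}K\delta^k. \tag{A.3}$$

Since $J^{-T}+K^TJ^{-T}=I$, Eq. (A.1) yields, for $k\ge2$,

$$r^k+K^Tr^{k-1}=\omega\delta^k+e^k, \tag{A.4}$$

where

$$\begin{aligned}e^k={}&g^k-\nabla\Phi(p^{k-1})+J^{-T}\big(\nabla\Phi(p^{k-1})-\nabla\Phi(\hat p^k)\big)\\&+K^TJ^{-T}\big(\nabla\Phi(p^{k-1})-\nabla\Phi(\hat p^{k-1})\big).\end{aligned}$$

By (A.3),

$$|e^k|\le L(1+\kappa^2)|\delta^k|+L\gamma^2\kappa^2|\delta^{k-1}|. \tag{A.5}$$

The two coefficients sum to $2L\kappa^2(1-\gamma+\gamma^2)\le2L\kappa^2$.

Finally, Lipschitz continuity of $\nabla\Phi$ gives

$$\Psi_j\ge\Psi_k+(\nu^k-r^k)^T(y^j-y^k)-\tfrac12L\kappa^2|y^j-y^k|^2.$$

Together with (A.2), this shows that, for all $j,k\ge1$,

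$$(r^k)^T(y^k-y^j)\le\Psi_j-\Psi_k+\tfrac12L\kappa^2|y^j-y^k|^2. \tag{A.6}$$

We will combine the cases $j=k-1$ and $j=k+2$. The next lemma supplies their relative weight.

### A.2. A frequency inequality

**Lemma 9.** *Let $\alpha=\gamma_*^3=6\sqrt3-10$ and $\mu(w)=1-\alpha w^{-1}-\alpha w^{-2}$. For every real matrix $K$ with $\|K\|\le\gamma<\gamma_*$, every complex vector $a$ and all $|w|=1$,*

$$\operatorname{Re}\big[\mu(w)\,a^*(I+wK)(I+wK^T)a\big]\ge\frac{\gamma_*-\gamma}{7}\,|a|^2.$$

**Proof.** Let $|a|=1$ and $t=\operatorname{Re}w$. The real parts of $\mu$, $\mu w$ and $\mu w^2$ are

$$f_0=1+\alpha-\alpha t-2\alpha t^2,\qquad f_1=(1-\alpha)t-\alpha,\qquad f_2=2t^2-\alpha t-1-\alpha.$$

The left-hand side equals $f_0+2f_1\operatorname{Re}(a^*K^Ta)+f_2|K^Ta|^2$. For one of the two choices $\zeta=\pm|K^Ta|$, this is at least

$$F(t,\zeta)=f_0+2f_1\zeta+f_2\zeta^2.$$

It suffices to prove $F(t,\zeta)\ge(\gamma_*-|\zeta|)/7$ for $|t|\le1$ and $|\zeta|\le\gamma_*$.

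Put $\beta=1-2\alpha\approx0.2154$. Using $\gamma_*^2=2-2\gamma_*$ and $\alpha=6\gamma_*-4$, we obtain

$$F(t,\gamma_*)=(3-4\gamma_*)(2t+1)^2\ge0.$$

The function $F(t,-\gamma_*)=F(t,\gamma_*)-4\gamma_*f_1$ has $t$-derivative at most $12(3-4\gamma_*)-4\gamma_*(1-\alpha)<0$. Hence

$$F(t,-\gamma_*)\ge F(1,-\gamma_*)=\beta(1-\gamma_*)^2>0.$$

The functions $f_0$ and $f_0\pm\gamma_*f_1$ are concave in $t$. Moreover, $(f_0,f_1)$ equals $(\beta,\beta)$ at $t=1$ and $(1,-1)$ at $t=-1$. Thus $f_0\ge\beta$ and $f_0\pm\gamma_*f_1\ge\beta(1-\gamma_*)$.

Write $\zeta=\pm\gamma_*s$ with $s\in[0,1]$. Since $2(1-\gamma_*)=\gamma_*^2<1$,

$$\begin{aligned}F(t,\zeta)&=(1-s)^2f_0+2s(1-s)(f_0\pm\gamma_*f_1)+s^2F(t,\pm\gamma_*)\\&\ge\beta(1-s)\big(1-s+s\gamma_*^2\big)\ \ge\ \beta\gamma_*^2(1-s)=\beta\gamma_*(\gamma_*-|\zeta|).\end{aligned}$$

Finally, $\beta\gamma_*>0.157>1/7$. □

### A.3. The summation estimate

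We show that, for an absolute constant $c_1$ and all $m\ge1$,

$$\sum_{k>m}b_k^2\le c_1\Big(\frac\omega\eta(\Psi_m-\Phi^*)+\frac{b_m^2}{\eta^2}\Big). \tag{A.7}$$

*Step 1: a square-summable continuation.* Fix $T>m$ and keep the iterates up to time $T$. For $k>T$, redefine

$$y^k=y^T,\qquad p^k=y^T-Kp^{k-1},\qquad g^k=\nabla\Phi(p^{k-1}),$$

and define $\nu^k$ by (A.1). Relations (A.3)–(A.5) remain valid. Inequality (A.6) remains valid for $k\le T$, since every $y^j$ lies in $Y$. For $k>T$ and $j\in\{k-1,k+2\}$ it is trivial, since $y^j=y^k$.

For $k>T$ we have $\delta^k=-K\delta^{k-1}$. Thus $\delta^k$ decays geometrically, and so does $r^k$ by (A.4).

Let $\bar r$ and $\bar\delta$ agree with these sequences for $k>m$ and vanish for $k\le m$. Put

$$R=\|\bar r\|,\qquad D=\omega\|\bar\delta\|,\qquad b=b_m,\qquad\varepsilon=\frac{2L\kappa^2}{\omega}\le\frac\eta{200}<0.004.$$

By (A.4) and (A.5),

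$$(I+wK^T)\bar r=\omega\bar\delta+\bar e,\qquad\|\bar e\|\le\varepsilon D+b.$$

Here $\bar e$ agrees with $e$ for $k>m$, except for the additional term $-K^Tr^m$ at $k=m+1$, and vanishes for $k\le m$. It follows that $D\le\sqrt3R+\varepsilon D+b$, and therefore

$$D\le1.75(R+b),\qquad\|\bar e\|\le1.75\,\varepsilon R+2b. \tag{A.8}$$

For $k>m$, let $d^k=y^k-y^{k-1}=\delta^k+K\delta^{k-1}$. We estimate

$$S=\sum_{k>m}(r^k)^T\big(d^k-\alpha d^{k+1}-\alpha d^{k+2}\big)$$

from both sides.

*Step 2: lower bound.* The sequence $d$ equals $(I+wK)\bar\delta$, apart from the term $K\delta^m$ at $k=m+1$. Hence

$$\omega S=\big\langle\bar r,\ \mu(w)(I+wK)\big[(I+wK^T)\bar r-\bar e\big]\big\rangle+\omega(r^{m+1})^TK\delta^m.$$

Apply Parseval's identity, Lemma 9, the bound $(1+2\alpha)\sqrt3\le3.1$, and (A.8). This gives

$$\omega S\ge\frac\eta7R^2-3.1R\|\bar e\|-Rb\ge\Big(\frac\eta7-5.5\varepsilon\Big)R^2-7.2Rb. \tag{A.9}$$

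*Step 3: upper bound.* Add (A.6) with $j=k-1$ to $\alpha$ times (A.6) with $j=k+2$, and sum over $k>m$. The cost terms telescope to

$$\Psi_m-(1-2\alpha)\Psi_T-\alpha\Psi_{m+1}-\alpha\Psi_{m+2}\le\Psi_m-\Phi^*,$$

because $0<\alpha<1/2$. Thus

$$S\le\Psi_m-\Phi^*+\tfrac12L\kappa^2(1+4\alpha)\|d\|^2.$$

We have $(1+4\alpha)/4\le0.65$ and $\omega\|d\|\le\sqrt3D+b\le3.04R+4.04b$. Therefore

$$\omega S\le\omega(\Psi_m-\Phi^*)+0.65\,\varepsilon(3.04R+4.04b)^2\le\omega(\Psi_m-\Phi^*)+12.1\,\varepsilon R^2+b^2. \tag{A.10}$$

*Step 4: combination.* Since $1/7-17.6/200>1/20$, inequalities (A.9) and (A.10) imply

$$\frac\eta{20}R^2\le\omega(\Psi_m-\Phi^*)+7.2Rb+b^2.$$

Use $7.2Rb\le\eta R^2/40+519\,b^2/\eta$ to bound $R^2$, and then (A.8) to bound $D^2$. For the original iterates, $\sum_{k=m+1}^Tb_k^2\le2(R^2+D^2)$. This proves (A.7) for the partial sums, with a constant independent of $T$. Now let $T\to\infty$.

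### A.4. Proof of the assertions

*Part (a).* We have $c(\hat p^k)=C_dy^k+E$, which is complementary to $\lambda^k$ by (4b). Furthermore,

$$\nabla\Phi(\hat p^k)-C^T\lambda^k=-J^Tr^k,\qquad|p^k-\hat p^k|\le\kappa|\delta^k|.$$

Thus (8) follows from (A.7) with $m=1$.

If $p^k\to\bar p$ along a subsequence, then $\hat p^k\to\bar p$ and $\nu^k\to J^{-T}\nabla\Phi(\bar p)$ along it. So $\bar p$ is feasible, and (A.2) gives $\nabla\Phi(\bar p)^T(p-\bar p)\ge0$ for all feasible $p$. For linear constraints, this is the KKT property.

*Part (b).* Strong convexity and (A.2) with $y=Jp^*$ give

$$\Psi_m-\Phi^*+\frac\sigma2|\hat p^m-p^*|^2\le\sqrt3\,|r^m|\,|\hat p^m-p^*|.$$

Consequently,

$$\Psi_m-\Phi^*\le\frac{3|r^m|^2}{2\sigma},\qquad|\hat p^m-p^*|\le\frac{2\sqrt3\,|r^m|}\sigma. \tag{A.11}$$

Since $\omega\ge\sigma/\eta$, inequality (A.7) becomes $\sum_{k>m}b_k^2\le\Theta b_m^2$. Here $\Theta=c_2\omega/(\eta\sigma)\ge1$, with an absolute constant $c_2$. Each tail $\sum_{k>m}b_k^2$ is thus at most $\Theta/(1+\Theta)$ times the preceding tail, and

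$$b_k\le\sqrt{1+\Theta}\,\Big(1-\frac1{4\Theta}\Big)^{k-1}b_1. \tag{A.12}$$

It remains to compare $b_k$ with $z_k$. Below, the implied constants depend only on $L,\sigma,\omega,\gamma$. Let $\nu^*=C_d^T\lambda^*=J^{-T}\nabla\Phi(p^*)$. Then

$$\nu^k-\nu^*=r^k+J^{-T}\big(\nabla\Phi(\hat p^k)-\nabla\Phi(p^*)\big). \tag{A.13}$$

Together with (A.3) and (A.11), this gives $z_k=O(b_k)$ for $k\ge1$.

For the first step, (A.2) and its analogue at the solution give $(\nu^1-\nu^*)^T(y^1-Jp^*)\le0$. Here

$$y^1-Jp^*=\delta^1+O(z_0),\qquad\nu^1-\nu^*=\omega\delta^1+\big(g^1-\nabla\Phi(p^0)\big)+O(z_0).$$

Hence $(\omega-L)|\delta^1|^2\le O(z_0|\delta^1|+z_0^2)$, so $|\delta^1|=O(z_0)$. By (A.3) and (A.13), also $b_1=O(z_0)$. Now (9) follows from (A.12). □

## Appendix B. Proof of Theorem 6

Write $N=2n$ and $M=\operatorname{diag}(m_i)$, with $m_i=2/N+\Omega^i$. We have $C_d=I$, and $K=C_o$ exchanges partners and multiplies by $\gamma$. The same letter denotes its restriction to any collection of pairs. The iteration is

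$$\lambda^k+K\lambda^{k-1}=M(p^k-p^{k-1})+Hp^{k-1}+B,\qquad0\le\lambda^k\perp y^k:=p^k+Kp^{k-1}\ge0. \tag{B.1}$$

Suppose that $G_\emptyset=I-M^{-1}H$ is Schur stable. Then $\mathbf 1\mathbf 1^T\prec H\prec2M$, so $\sum_i1/m_i<2$. Some pair, which we label $\{1,2\}$, therefore satisfies

$$\varepsilon:=\frac1{m_1}+\frac1{m_2}<\frac2n. \tag{B.2}$$

If constraint 1 is active and constraint 2 is inactive, the diagonal block of $G_{\mathcal A}$ belonging to $(p_1,p_2,\lambda_1)$ is

$$\begin{bmatrix}0&-\gamma&0\\-1/m_2&1-2/m_2&\gamma/m_2\\2-m_1&1-\gamma m_1&0\end{bmatrix}. \tag{B.3}$$

*Part (a).* If (5) holds, then (B.2) holds, and $m_2>n/2$. For $n\ge8/\gamma^2$, the second column of (B.3) has squared norm at least

$$\gamma^2+(1-4/n)^2>1+\gamma^2-8/n\ge1.$$

This contradicts (5).

*Part (b), step 1: restrictions on the weights.* Every $\mathcal A$ is the strictly complementary active set of the solution for some $B$. Indeed, prescribe the slacks $(I+K)p^*$ and the multipliers $\lambda^*$, and set $B=(I+K)\lambda^*-Hp^*$. Near this solution, with the inactive multipliers at zero, the errors evolve by $G_{\mathcal A}$. If some $G_{\mathcal A}$ is not Schur stable, the first alternative holds. We may thus assume that all of them are stable, and in particular that (B.2) holds.

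Let all constraints except the second be active. The variables $p_j$, $j>2$, then evolve autonomously, and their multipliers do not act on the first pair. Thus $G_{\mathcal A}$ is block triangular, and (B.3) is Schur stable. Its determinant is $\gamma^2(m_1-2)/m_2$, so $\gamma^2(m_1-2)<m_2$. The same holds with the indices exchanged.

With $v_i=1/(\varepsilon m_i)$, we obtain

$$v_1+v_2=1,\qquad v_1>\gamma^2(1-2\varepsilon)v_2,\qquad v_2>\gamma^2(1-2\varepsilon)v_1.$$

As $n\to\infty$, the point $(v,\varepsilon)$ therefore approaches $\mathcal V\times\{0\}$, uniformly over all such weights. Here

$$\mathcal V=\{v:\ v_1+v_2=1,\ v_1\ge\gamma^2v_2,\ v_2\ge\gamma^2v_1\}$$

is a compact set of positive vectors.

*Step 2: a cycle of the selected pair.* Hold $p_j=0$ for $j>2$. Let $V=\operatorname{diag}(v_1,v_2)$ and

$$a_1=2v_1-\gamma^2v_2,\qquad a_2=2v_2-\gamma^2v_1,\qquad\ell=(\gamma+a_2,\ \gamma+a_1)^T.$$

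On $\mathcal V$ we have $\ell>0$. Write $(p_1,p_2)^T=\varepsilon\xi$. We seek a 3-periodic sequence $\xi^k$ and a vector $B'=(B_1,B_2)^T$ such that

$$\begin{gathered}\lambda^k+K\lambda^{k-1}=V^{-1}(\xi^k-\xi^{k-1})+\varepsilon\begin{bmatrix}2&1\\1&2\end{bmatrix}\xi^{k-1}+B',\\(\lambda^1,\lambda^2,\lambda^3)=(\ell,0,0),\qquad\xi^1+K\xi^3=0.\end{gathered} \tag{B.4}$$

These are eight linear equations in eight unknowns.

At $\varepsilon=0$ they are uniquely solvable. Summation over one period gives $B'=(I+K)\ell/3$. The increments $\Delta^k=\xi^k-\xi^{k-1}$ are then

$$3\Delta^1=V(2I-K)\ell,\qquad3\Delta^2=V(2K-I)\ell,\qquad3\Delta^3=-V(I+K)\ell.$$

The last equation of (B.4) determines $\xi^3$, because $I+K$ is invertible.

The scaled slacks $s^k=\xi^k+K\xi^{k-1}$ satisfy $s^1=0$, $s^2=\Delta^2+K\Delta^1$ and $s^3=-\Delta^1-K\Delta^3$. Substitution gives

$$3s^3=(VK+KV+KVK-2V)\ell=\begin{bmatrix}-a_1&\gamma\\\gamma&-a_2\end{bmatrix}\ell=(\gamma^2-a_1a_2)\mathbf 1,$$
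$$s^2=2s^3+\operatorname{diag}(v_1-\gamma^2v_2,\ v_2-\gamma^2v_1)\,\ell.$$

Since $a_1+a_2=2-\gamma^2$,

$$a_1a_2\le(1-\gamma^2/2)^2<\gamma^2.$$

The last inequality is exactly the condition $\gamma>\sqrt3-1$. Hence $s^2,s^3>0$ on $\mathcal V\times\{0\}$.

By continuity and compactness, (B.4) remains uniquely solvable, with $\ell,s^2,s^3>0$, in a neighborhood of this set. For large $n$, that neighborhood contains every $(v,\varepsilon)$ from step 1. The pair then satisfies (B.1).

*Step 3: the other subsystems.* Their slacks are zero. Their multipliers have to be nonnegative and satisfy

$$\lambda^k+K\lambda^{k-1}=(p_1^{k-1}+p_2^{k-1})\mathbf 1+B'',$$

where $B''$ contains the remaining entries of $B$. Since $\|K\|<1$, this recursion has a unique 3-periodic solution. Adding $\beta\mathbf 1$ to $B''$ adds $\beta\mathbf 1/(1+\gamma)$ to the solution, which is therefore positive for large $\beta$.

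All conditions (B.1) now hold. The local problems have unique primal and dual solutions, so this is an orbit of Algorithm 2. It is not constant, and its period is three. □

## Appendix C. Proof of Theorem 7

The proof compares iterates two steps apart, a device also familiar from symmetric threshold networks [17].

Scale the variables so that $M=I$, and put $\Lambda=I-H$ and $S=C_dC_d^T$. Then $\|\Lambda\|<1$ and $Z=C_o+C_d\Lambda$. Condition (11) reads

$$Z(I\mp\Lambda)^{-2}Z^T\prec S. \tag{C.1}$$

Since $C_d+wC_o=C_d(I-w\Lambda)+wZ$, condition (C.1) implies that $C_d\pm C_o$ have full row rank. In particular, the QP is feasible and has a unique KKT pair.

Let $s^k=C_dp^k+C_op^{k-1}+E$, and denote deviations from the solution by a tilde. Then

$$\tilde p^k=\Lambda\tilde p^{k-1}+C_d^T\tilde\lambda^k+C_o^T\tilde\lambda^{k-1},\qquad\tilde s^k=C_d\tilde p^k+C_o\tilde p^{k-1}. \tag{C.2}$$

The transfer matrix from $\tilde\lambda$ to $\tilde s$ is

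$$\Pi(w)=(C_d+wC_o)(I-w\Lambda)^{-1}(C_d+wC_o)^T=S+wQ+w^2Z(I-w\Lambda)^{-1}Z^T,$$

with the real symmetric matrix $Q=ZC_d^T+C_dZ^T-C_d\Lambda C_d^T$. Since $\Pi$ is complex symmetric, its real part is its Hermitian part. For $w=e^{\mathrm i\theta}$,

$$\operatorname{Re}\big[(1-w^{-2})\Pi(w)\big]=2\sin^2\theta\,\big[S-Z(I-2\cos\theta\,\Lambda+\Lambda^2)^{-1}Z^T\big].$$

For $|x|<1$, the function $t\mapsto(1-2tx+x^2)^{-1}$ is convex on $[-1,1]$. The bracket on the right is therefore positive definite for all $\theta$, by (C.1). Also $\Pi(\pm1)\succ0$. Hence, for sufficiently small $\alpha_0>0$, there is $\epsilon>0$ with

$$\operatorname{Re}\big[(\alpha_0+1-w^{-2})\Pi(w)\big]\succeq\epsilon I,\qquad|w|=1. \tag{C.3}$$

Both the scalar factor and the product in (C.3) have positive definite Hermitian part. Their determinants thus have winding number zero. By the argument principle, $\det\Pi$ has no zero in the closed unit disc.

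Fix $T\geq1$. For $k>T$, continue the iterates by (C.2) and the equation $\tilde s^k=0$, without a sign condition on $\lambda^k$. This linear recursion is well defined because $S\succ0$. It is Schur stable, because an eigenvalue $1/w$ with $|w|\le1$ would make $\Pi(w)$ singular. The continued error sequences therefore decay geometrically.

For all $k\ge1$, we have

$$(\tilde\lambda^k)^T\tilde s^k\le0,\qquad(\lambda^k)^T(s^k-s^{k+2})\le0.$$

For $k\le T$ this follows from complementarity, and for $k>T$ both expressions vanish. Summing, and using $(\lambda^*)^T\tilde s^j\ge0$, we find

$$\sum_{k\ge1}(\tilde\lambda^k)^T\big((\alpha_0+1)\tilde s^k-\tilde s^{k+2}\big)\le-(\lambda^*)^T(\tilde s^1+\tilde s^2)\le0.$$

Let $z_k=|\tilde p^k|+|\tilde\lambda^k|$. The sequence $(\tilde s^k)_{k\ge1}$ is $\Pi$ applied to $(\tilde\lambda^k)_{k\ge1}$, plus a free response of norm $O(z_0)$. Parseval's identity and (C.3) give $\epsilon\|\tilde\lambda\|^2\le O(z_0)\|\tilde\lambda\|$.

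Together with (C.2), this yields $\sum_{k=1}^Tz_k^2\le\Theta z_0^2$, with $\Theta$ independent of $T$ and of the starting point. Restarting at time $m$ gives $\sum_{k>m}z_k^2\le\Theta z_m^2$ for every $m$. Exponential decay follows as in (A.12). □
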